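# Subexponential Populations Follow a Noisy Gradient Flow: The (μ, λ) Evolution Strategy with Small Mutations on Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We identify the continuous time process behind the $(\mu,\lambda)$ evolution strategy without recombination, in which each parent has a fixed number $\lambda/\mu\ge2$ of children. The objective has a bounded gradient and a bounded Lipschitz Hessian, and need not be convex. Mutation strengths are of order $a\to0$, the dimension may be of order $1/a$, and the strategy is followed for $O(1/a)$ generations, away from critical points. If $a\ln\lambda\to0$, every ancestral line, even one chosen with hindsight, is close to a noisy normalized gradient flow. The population enters this flow only through one progress coefficient. For large populations, evaluation errors of order $a$ do not change the limit. The condition on $\lambda$ is sharp: with constant mutation strength, exponentially large populations overtake any fixed curved path of steepest descent. Finally, in large subexponential populations, clipped log-normal self-adaptation attains the optimal local progress rate as its learning rate is subsequently sent to zero, wherever the optimal mutation strength lies in the clipping range.

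**Keywords**

Evolution strategy, stochastic approximation, population size, self-adaptation, branching random walk, progress rate.

## 1. Introduction

This paper determines when a population of competing search points behaves like a single stochastic approximation iterate. We treat the $(\mu,\lambda)$ evolution strategy with small mutations, under both prescribed and self-adapted mutation strengths.

Yin, Rudolph, and Schwefel (1995) wrote the $(1,\lambda)$ strategy as a stochastic approximation recursion and obtained a limiting differential equation. They proposed finding equivalent continuous time processes for more complex evolutionary algorithms and for noisy evaluations. Three features separate their model from the strategy of Schwefel (1981). It has one parent. Its mutation strength is computed from the gradient instead of being learned. Also, its step size $a$ tends to zero in a fixed dimension $d$, although the intended scale is $a\propto1/d$.

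Most later rigorous work still concerns a single search point or a single sampling distribution. Examples are Auger (2005), Akimoto, Auger, and Hansen (2012), Touré, Auger, and Hansen (2023), and Gissler (2026). Whitelam, Selin, Park, and Tamblyn (2021) and Whitelam (2026) derive Langevin equations for one-parent schemes by expanding in the mutation size.

For distributed populations, Beyer (1995) and Arnold and Beyer (2003) obtain progress laws through moment approximations, and Lengler and Ravi (2026) analyze a homogeneous progress model. Schwefel (1987) argued from experiments that a population can learn its mutation strengths collectively. In probability theory, the strategy on a linear function is a Brunet–Derrida particle system, whose speed was analyzed by Bérard and Gouéré (2010). Berestycki and Zhao (2018) treat a multidimensional version with linear or radial fitness and ask what happens for general fitness functions.

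We assume that $f$ has a bounded gradient and a bounded Lipschitz Hessian, that $ad$ is bounded, and that every parent has the same fixed number of children. Over $O(1/a)$ generations and away from critical points, we prove the following.

1. If $a\ln\lambda\to0$, every ancestral line tracks an explicit noisy gradient flow (Theorem 3.1). For $a=1/d$, this covers all populations of size $e^{o(d)}$. The classical progress law follows on the whole function class (Theorem 4.1).
2. If also $\mu\to\infty$, the limit is unaffected by evaluation errors of order $a$, even adversarial ones (Theorem 3.1).
3. If $a\ln\mu$ stays above any positive constant, the strategy with constant mutation strength overtakes the flow on every fixed function whose descent path is curved (Theorem 4.2).
4. Clipped self-adaptation produces the flow that belongs to the optimal mutation strength $\sqrt{2\ln(\lambda/\mu)}\,|f_x|/\Delta f$, wherever this value lies in the clipping range (Theorem 5.1). Here $\mu\to\infty$ with $a\ln\mu\to0$, and then the learning rate tends to zero. Thus a gradient-proportional rule of the kind assumed by Yin et al. emerges from ranking alone.

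The main difficulty is that an ancestor is singled out by the success of its descendants, so its mutations are biased by the future. For large populations we control this bias without describing the genealogy. We show that a surviving family must advance almost as fast as the best line of an unpruned tree. A change of measure then shows that such speed leaves almost no relative entropy for any other bias. The change of measure is the usual one for branching random walks (Lyons, 1997). Recognizing a gradient flow from its rate of descent is in the spirit of De Giorgi's curves of maximal slope (see Ambrosio, Gigli, & Savaré, 2005).

Section 2 sets up the problem, and Section 3 proves the convergence theorem. Section 4 treats the progress law and exponential populations. Self-adaptation is the subject of Section 5. Section 6 lists open questions, and an appendix proves an approximation lemma.

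## 2. Problem Setup

### 2.1 The (μ, λ) Evolution Strategy

The function $f:\mathbb R^d\to\mathbb R$ is to be minimized. Fix an integer $m\ge2$ and numbers $K\ge2$ and $T>0$. For a small $a>0$, put
$$\lambda=m\mu,\qquad v=\sqrt{2\ln m},\qquad n=\lfloor T/a\rfloor,\qquad S=[1/K,K].$$
Let $\Pi$ be the projection of $\mathbb R$ onto $S$.

All $\mu$ initial parents are located at $x_0$. In each generation, a parent at $x$ produces $m$ children $x+asz$, each with its own independent $z\sim N(0,I_d)$. Then $\mu$ of the $\lambda$ children are selected as the next parents. The mutation strength is $\sigma=as$, and the factor $s$ follows one of two rules.

**(P)** *Prescribed factor.* We have $s=h(x)$, where $h:\mathbb R^d\to S$ is $K$-Lipschitz.

**(S)** *Self-adapted factor.* Each individual carries a factor, initially a common value in $S$. A child of a parent with factor $\bar s$ uses and keeps $s=\Pi(\bar s e^{\tau\zeta})$. Here $\zeta\sim N(0,1)$ is drawn independently for each child, and $\tau>0$ is the learning rate.

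Selection is *exact* if the $\mu$ smallest values of $f$ are kept, with ties broken by index. It is *approximate* if
$$f(x)\le f(x')+Ka\quad\text{whenever $x$ is selected and $x'$ is rejected in the same generation.}\tag{1}$$
Subject to (1), the choice may be random and may depend on everything except future mutations. This includes exact selection, as well as ranking under arbitrary evaluation errors of size at most $Ka/2$.

### 2.2 An Assumption

Write $f_x$, $f_{xx}$, and $\Delta f$ for the gradient, Hessian, and Laplacian. Matrices carry the operator norm. The following is assumed throughout.

**(A)** We have $ad\le K$ and $f\in C^2$, and for all $x,y$,
$$|f_x(x)|\le K,\qquad \|f_{xx}(x)\|\le K,\qquad \|f_{xx}(x)-f_{xx}(y)\|\le K|x-y|.$$

The constants $C,C_1,\dots$ depend only on $m,K,T$. Define
$$g=|f_x|,\qquad q=\tfrac a2\Delta f,\qquad e=f_x/\max(g,1/K).$$
Under (P), let $U=\{g\ge1/K\}$. Under (S), let
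$$U=\Big\{g\ge \frac1K,\ q>0,\ \frac{vg}{2q}\in S\Big\},\qquad \frac1h=\Pi\Big(\frac{2q}{v\max(g,1/K)}\Big),$$
so that $h=vg/(2q)$ on $U$. This $h$ serves only in the analysis. In both cases, $g,q,e,h$ are bounded by $C$ and are $C$-Lipschitz.

### 2.3 A Recursive Algorithm and Its Continuous Time Version

The *linear model* consists of $\mu$ points on the real line. Each has $m$ children displaced by independent standard normal variables, and the $\mu$ highest children are kept. The *progress coefficient* $c_{\mu,\lambda}$ is the asymptotic speed of the highest point. Its existence is part of the proof of Theorem 3.1.

We compare the strategy with the recursion
$$y_{k+1}=y_k-ac\,h(y_k)e(y_k)+a\,h(y_k)w_k,\qquad y_0=x_0,\tag{2}$$
where the $w_k$ are independent $N(0,I_d)$ vectors, and with its continuous time version
$$dY=-c\,h(Y)e(Y)\,dt+\sqrt a\,h(Y)\,dW,\qquad Y(0)=x_0.\tag{3}$$
Here $W$ is a standard Brownian motion in $\mathbb R^d$. The noise in (3) has size $\sqrt{ad}$. It vanishes in fixed dimension but persists when $a=1/d$.

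A *selected line* is the sequence $x_0,\dots,x_\nu$ formed by a parent of some generation $\nu\le n$ and its ancestors, subject to $x_0,\dots,x_{\nu-1}\in U$. Both $\nu$ and the parent may be chosen in any measurable way after the whole run has been seen. Put
$$\operatorname{Err}(c)=\sup\ \inf\ E\Big[1\wedge\max_{k\le\nu}|x_k-Y(ak)|\Big].$$
The infimum is over couplings with a solution of (3). The supremum is over all admissible dimensions, objectives, functions $h$, initial values, selection rules, and selected lines, for the given $a$, $\mu$, and $\tau$.

## 3. Convergence

**THEOREM 3.1:** *Assume (A) and (P).*

1. *Under exact selection, $\operatorname{Err}(c_{\mu,\lambda})\to0$ as $a\ln\lambda\to0$. Moreover, $c_{\mu,\lambda}\to v$ as $\mu\to\infty$.*
2. *Under approximate selection, $\operatorname{Err}(v)\to0$ as $\mu\to\infty$ and $a\ln\mu\to0$.*

**REMARK:** One mutation changes $f$ by an amount of order $a$. The errors in part 2 may therefore be any fixed multiple of the effect of a mutation.

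To obtain uniformity, we argue along arbitrary sequences of admissible data. For random quantities, $o(\cdot)$ and $O(\cdot)$ are understood in probability.

Generate descendants for the rejected individuals as well. This gives $\mu$ complete $m$-ary trees, of which the algorithm visits a part. A *path* runs from a root to generation $n$ in this forest. For a step from $x$ to $x+asz$, put $\xi=-\langle z,f_x(x)/g(x)\rangle$, using a fixed unit vector if $g(x)=0$. The variables $\xi$ in the forest are independent standard normals, independent of the variables $\zeta$. The *gain* $G$ of the step and the remainder $r$ are defined by
$$G=\frac{f(x)-f(x+asz)}a=s\,g(x)\,\xi-s^2q(x)+r.\tag{4}$$
Taylor's formula gives
$$|r|\le Ca\,|\langle z,f_{xx}(x)z\rangle-\Delta f(x)|+Ca^2|z|^3\qquad\text{and}\qquad |r|\le Ca(|z|^2+d).$$
Since $ad\le K$, the first bound yields $Er^2\le Ca$. The second keeps any fixed exponential moment of $|r|$ bounded as $a\to0$. Hence, for small $a$ and uniformly in $x$ and $s$,
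$$Er^2\le Ca,\qquad Ee^{|G|}\le C,\qquad Ee^{\theta|r|}=1+o(1)\ \text{ for each fixed }\theta>0.\tag{5}$$

Along a path $x_{j+1}=x_j+as_jz_j$, define
$$u_j=\frac{v\,s_j}{h(x_j)},\qquad \Lambda_k=-\sum_{j<k}\Big(u_j\langle z_j,e(x_j)\rangle+\tfrac12u_j^2|e(x_j)|^2\Big).$$
For a fixed path, $\exp(\Lambda_k)$ is a martingale with mean one. The next three lemmas apply to both (P) and (S).

**LEMMA 3.2:** *Let $a\ln\lambda\to0$. With probability tending to one, all paths satisfy, for all $j,k\le n$,*
$$|x_j-x_k|\le C\sqrt{a|j-k|},\tag{6}$$
$$\sum_{i<n}\xi_i^2\le Cn,\qquad \sum_{i<n}|r_i|=o(n),\qquad \Lambda_k\le k\ln m+o(n).\tag{7}$$

**PROOF:** There are $\mu m^n\le e^{Cn}$ paths. The vectors $z_j$ of one path form a $d\times n$ standard Gaussian matrix. Its norm exceeds $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). By a union bound, all these norms are at most $C\sqrt n$ with probability tending to one. This gives (6).

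The first two bounds in (7) follow from the exponential Markov inequality and a union bound. Use $Ee^{\xi^2/4}=\sqrt2$ for the first, and (5) with arbitrarily large $\theta$ for the second. Finally, $P(\Lambda_k>k\ln m+t)\le m^{-k}e^{-t}$. Take $t=\ln\mu+\sqrt n$, and sum over $k$ and over the $\mu m^k$ nodes of generation $k$. □

Put $R=vhg-h^2q$. For $0<\varepsilon\le1/2$, consider the following property of the unpruned tree.

**(F$_\varepsilon$)** There is an integer $\ell\ge1/\varepsilon$ with the following property for all small $a$. Every individual, at any position $x$ and with any factor, has with probability at least $1-\varepsilon^2$ a descendant in the forest, $\ell$ generations later, with total gain at least $\ell(R(x)-\varepsilon)$.

Under (P), this holds for every $\varepsilon$. Indeed, the largest sum of $\xi$'s along a branch of depth $\ell$ is $\ell(v+o(1))$ as $\ell\to\infty$ (Biggins, 1976). For fixed $\ell$ and $a\to0$, the total gain of each branch is $h(x)g(x)\sum\xi-\ell h(x)^2q(x)+o(1)$.

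The next lemma is the central estimate. It says that competition can eliminate a family but cannot appreciably slow it down.

**LEMMA 3.3:** *Assume (F$_\varepsilon$) and approximate selection. Let $\mu\to\infty$ and $a\ln\mu\to0$, and put $B=\lceil(\ln(n\mu)/a)^{1/2}\rceil$. With probability tending to one, the following holds for all $k\le n-B$. If a parent of generation $k$ at $x\in U$ has a descendant at $x'$ among the parents of generation $k+B$, then*
$$f(x)-f(x')\ge aB\,(R(x)-C\varepsilon).$$

**PROOF:** Note that $aB\to0$ and $B/\ln(n\mu)\to\infty$. Condition on the run up to generation $k$, fix a parent at $x\in U$, and count generations from there. Its descendants among the parents form the *family*. The *height* of any individual at $y$ is $(f(x)-f(y))/a$.

Call the family *active* at generation $j$ if, through generation $j$, it has been nonempty and has stayed within distance $\min(\varepsilon,1/(2K^2))$ of $x$. Its members then satisfy $g\ge1/(2K)$ and $R\ge R(x)-C\varepsilon$. Let $M_j$ be the largest height in the family, attained by its *leader*. If the family is active at generation $j$, then (1) gives
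$$M_j\ge(\text{height of any child born to the family in generation }j)-K.\tag{8}$$
In particular $M_{j+1}\ge M_j-D_j$, where $D_j$ is $K$ plus the absolute gain of the leader's first child. Set $D_j=0$ once the family is inactive.

*Step 1 (a slow round risks extinction):* Consider a round from generation $t$ to $t+\ell$, with the family active at $t$. Write $P_t$ and $E_t$ for conditioning on the run up to $t$. Let $\mathcal A$ be the event that the family is active at $t+\ell$. On $\mathcal A$, define the shortfall
$$Z=(\ell R_0-M_{t+\ell}+M_t)^+,\qquad R_0=R(x)-C_1\varepsilon.$$
Here $C_1$ is chosen so that $\ell(R(y)-\varepsilon)-K\ge\ell R_0$ for every possible position $y$ of the leader. We claim that, for large $\mu$ and small $a$,
$$P_t(\mathcal A,\ Z>0)\le4\varepsilon^2+P_t(\mathcal A^c)/p,\tag{9}$$
where $p>0$ does not depend on $a$ or $\mu$.

By (5) and (F$_\varepsilon$), there is a constant $A\ge K+\ell\sup|R_0|$ such that the following three events hold together with probability at least $1-3\varepsilon^2$:

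- The leader's tree contains the descendant described in (F$_\varepsilon$).
- All nodes of that tree, down to depth $\ell$, have height at least $M_t-A+K$.
- The sum of the $D_j$ over the round is at most $A$.

Let $j$ be the first generation strictly between $t$ and $t+\ell$ in which a child of height at least $M_t-A+K$ is rejected. Suppose that $\mathcal A$ and the three events occur. If there is no such $j$, then all nodes of the leader's tree down to depth $\ell$ are actually born, and $Z=0$ by (8). We also have $Z=0$ if $M_i\ge M_t+2A$ at some generation $i$ of the round, since the later losses total at most $A$.

It remains to consider the event that $j$ exists, the family is active at $j$, and $M_j<M_t+2A$. This event is determined at the stopping time $j$. By (1), all parents of generation $j$ then have height at least $M_t-A$.

Choose $C_2$ so that every child has gain below $-C_2$ with probability at most $1/6$. For children of the family, $sg\ge1/(2K^2)$. By (4) and (5), there is therefore $p_0>0$ such that each of the events $G\ge4A$ and $G\le-4A-C_2$ has probability at least $p_0$ for such a child. Choose $N$ with $(1-p_0)^N\le\varepsilon^2$, and let $\mu\ge4N$.

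Suppose that the family has more than $N$ members at generation $j$. With conditional probability at least $1-\varepsilon^2$, it has a child of height at least $M_t+3A$. On $\mathcal A$ this gives $M_{j+1}\ge M_t+2A$, a case already covered.

Suppose instead that it has at most $N$ members. The other parents have at least $3\mu/2$ children. By Markov's inequality, with probability at least $1/2$, at least $\mu$ of these have height at least $M_t-A-C_2$. Independently, with probability at least $p_0^{mN}$, all children of the family have height below $M_t-2A-C_2$. Since $A\ge K$, condition (1) then forces their rejection. This case thus leads to $\mathcal A^c$ with conditional probability at least $p=p_0^{mN}/2$, so its own probability is at most $P_t(\mathcal A^c)/p$. This proves (9).

*Step 2 (the leader is fast):* On $\mathcal A$ we have $Z\le\bar Z:=\ell|R_0|+\sum D_j$, with the sum taken over the round. By (5), $E_t\bar Z^2\le C\ell^2$ and $E_te^{\bar Z}\le C^\ell$. Splitting at $Z=\ell/\varepsilon$ and using (9),
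$$E_t[Z I_{\mathcal A}]\le\frac\ell\varepsilon P_t(\mathcal A,Z>0)+\frac\varepsilon\ell E_t\bar Z^2\le C\varepsilon\ell+\frac{\ell}{\varepsilon p}P_t(\mathcal A^c).$$
For $0<\theta\le1$ we have $e^{\theta Z}\le1+\theta Z+\theta^2e^Z$. Fix $\theta\le\min(\varepsilon p/\ell,\ \varepsilon C^{-\ell})$. Then
$$E_t[e^{\theta Z}I_{\mathcal A}]\le1-\Big(1-\frac{\theta\ell}{\varepsilon p}\Big)P_t(\mathcal A^c)+C_3\theta\varepsilon\ell\le e^{C_3\theta\varepsilon\ell}.$$
Iterating over rounds gives, for every multiple $B'$ of $\ell$,
$$P\big(\text{active at }B',\ M_{B'}<B'(R_0-2C_3\varepsilon)\big)\le e^{-C_3\theta\varepsilon B'}.\tag{10}$$

*Step 3 (nobody lags far behind):* Let $B'$ be the largest multiple of $\ell$ with $m^{B-B'}>\mu$. Then $B-B'=o(B)$. Consider all branches of length $B-B'$ below the parents of generation $B'$. By (5), the probability that $\sum|G|>\varepsilon B$ on one of them is at most
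$$\mu(mC)^{B-B'}e^{-\varepsilon B}\le e^{-\varepsilon B/2}.$$

Exclude this event. The leader of generation $B'$ has more than $\mu$ descendants in generation $B$ of the forest. Hence one of its descendants is born and rejected in some generation $j\in(B',B]$. By (1), all parents of generation $j$ have height at least $M_{B'}-\varepsilon B-K$. All parents of generation $B$ therefore have height at least $M_{B'}-2\varepsilon B-K$.

Combine this with (10), and sum the failure probabilities over the at most $n\mu$ founding parents. The sum tends to zero because $B/\ln(n\mu)\to\infty$. Finally, (6) and $aB\to0$ show that every family surviving for $B$ generations remains active during that time. □

The last lemma passes to continuous time. It is proved in the appendix.

**LEMMA 3.4:** *Let $a\to0$ with $c$ bounded, and put $\beta=ce/h$. Let $(\mathcal H_j)$ be a filtration. Suppose that $s_j\in S$ is $\mathcal H_j$-measurable, and that $w_j^*\sim N(0,I_d)$ is $\mathcal H_{j+1}$-measurable and independent of $\mathcal H_j$. Let $x_0,\dots,x_\nu$, with $\nu\le n$, be any random sequence starting at the given $x_0$ such that, uniformly in $k\le\nu$,*
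$$x_k=x_0-a\sum_{j<k}s_j^2\beta(x_j)+a\sum_{j<k}s_jw_j^*+o(1),\qquad \sum_{j<k}\frac{s_j^2}{h(x_j)^2}=k+o(n).\tag{11}$$
*Then there is a coupling with a solution of (3) for which $\max_{k\le\nu}|x_k-Y(ak)|=o(1)$.*

**PROOF OF THEOREM 3.1:** Steps 1 and 2 treat $\mu\to\infty$ and are written so as to apply to (S) as well. Steps 3 and 4 treat fixed $\mu$.

*Step 1 (the likelihood ratio of a selected line):* On $U$, the function $\kappa=v/(hg)$ is bounded and Lipschitz. For a step from $x\in U$,
$$u\xi-\tfrac12u^2-\ln m=\kappa(x)\,[G-r-R(x)].\tag{12}$$
Under (P), both sides equal $v\xi-v^2$. Under (S), the identity follows from $\kappa sg=u$, $\kappa s^2q=u^2/2$, and $\kappa R=\ln m$.

Sum (12) over $j<k\le\nu$, cutting the sum into blocks of length $B$. By (4) and (7), the sum of $|G_j|$ over any $i$ generations is at most $C\sqrt{ni}+o(n)$. The remainders and the last incomplete block therefore contribute $o(n)$. By (6), freezing $\kappa$ and $R$ at the start of each block costs $O(n\sqrt{aB})=o(n)$ in total. By Lemma 3.3, each complete block then contributes at least $-C\varepsilon B$.

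Together with the upper bound in (7), this shows that, with probability tending to one,
$$\max_{k\le\nu}|\Lambda_k-k\ln m|\le C\varepsilon n.\tag{13}$$
Under (P), $\varepsilon$ is arbitrary. Hence (13) also holds for some sequence $\varepsilon\to0$.

*Step 2 (change of measure):* Let $P_0$ be the law of $(s_j,z_j)_{j<n}$ along a fixed path, and put $dQ=\exp(\Lambda_n)\,dP_0$. Under $Q$, the factors obey their original rule, and
$$w_j=z_j+u_je(x_j)$$
is standard normal given $s_j$ and the preceding steps.

Condition the run on (13), which changes its law by $o(1)$ in total variation. Extend the selected line from $\nu$ to $n$ using the transitions of $Q$, and call the resulting law $P^*$.

For a measurable set $F$, let $\varphi_k$ be its $Q$-probability given the first $k$ steps. If $\nu=k$, the selected line ends at one of the $\mu m^k$ nodes of generation $k$. Consequently,
$$P^*(F)\le2\sum_{k=0}^n\mu m^k\,E_{P_0}\big[\varphi_k I_{\{\Lambda_k\ge k\ln m-C\varepsilon n\}}\big]\le2(n+1)\mu\, e^{C\varepsilon n}Q(F).$$
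The relative entropy of $P^*$ with respect to $Q$ is thus $o(n)$.

Talagrand (1996) proved that any law on $\mathbb R^d$ can be coupled with $N(0,I_d)$ so that the mean squared distance is at most twice its entropy relative to $N(0,I_d)$. Apply this successively to the conditional laws of $w_j$ under $P^*$, using fresh randomness each time. We obtain vectors $w_j^*\sim N(0,I_d)$, each independent of the $\sigma$-algebra $\mathcal H_j$ generated by $s_j$ and $(s_i,z_i,w_i^*)_{i<j}$. The chain rule for relative entropy gives
$$E\sum_{j<n}|w_j-w_j^*|^2=o(n),\qquad\text{hence}\qquad\sum_{j<n}|w_j-w_j^*|=o(n).$$

With $c=v$, we have $s_jz_j=s_jw_j-s_j^2\beta(x_j)$. This gives the first relation in (11). For $k\le\nu$,
$$\Lambda_k=\sum_{j<k}\tfrac12u_j^2-\sum_{j<k}u_j\langle w_j,e(x_j)\rangle.$$
Replacing $w_j$ by $w_j^*$ changes the last sum by $o(n)$ and turns it into a martingale whose maximum is $O(\sqrt n)$. Since $u_j^2/2=(\ln m)s_j^2/h(x_j)^2$, estimate (13) gives the second relation in (11). Lemma 3.4 now proves part 2.

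*Step 3 (regeneration for fixed μ):* Let $\mu$ be fixed and selection exact. The $O(\cdot)$ terms in Steps 3 and 4 may depend on $\mu$. We use takeover events like those of Berestycki and Zhao (2018).

Index each child by its *slot*, which consists of the generation, the rank $i$ of its parent, and its number among its siblings. Give each slot independent variables $\xi\sim N(0,1)$ and $w\sim N(0,I_d)$. With $\hat e$ the unit gradient at the parent, set
$$\eta=\langle w,\hat e\rangle,\qquad z=w-(\eta+\xi)\hat e.$$
This gives the strategy its correct law. Drive the linear model with the same $\xi$'s.

Divide time into windows of $1+\lceil\log_m\mu\rceil$ generations. Call a window a *sweep* if every slot in it with parent rank $i$ has $\xi\in[L^{\mu-i+1},2L^{\mu-i+1}]$, where $L$ is a large constant. During a sweep of the linear model, children of better parents outrank children of worse parents. By (4), the same holds in the strategy, provided that $g\ge1/(2K)$ and $|r|\le1$ throughout. Thus the descendants of the initial leader occupy the top ranks and fill the population by the end of the window.

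A *cycle* runs from the start of one sweep to the start of the next. The cycles are independent and identically distributed, and each contains a geometric number of windows. In the linear model, the line from the leader at the start of a cycle to the leader at its end is determined by the $\xi$'s of that cycle. Concatenate these lines into a *reference line*, using fixed slots before the first cycle. Denote the variables in its slots by $\xi_j^*,w_j^*,\eta_j^*$.

The renewal law of large numbers shows that the speed $c=c_{\mu,\lambda}$ exists and that $\sum_{j<k}\xi_j^*=ck+o(n)$ uniformly in $k\le n$. The reference slots depend only on the $\xi$'s. Hence the $w_j^*$ are independent $N(0,I_d)$ vectors, and the $\eta_j^*$ are independent $N(0,1)$ variables.

Call a cycle *faithful* if the descendants of its initial leader occupy the same ranks, slot by slot, in the strategy as in the linear model. Suppose that all parents have $g\ge3/(4K)$ at the start of a cycle, with the leader at $y$. Over a bounded number $j$ of generations, all displacements and remainders are $o(1)$. The total gain of each descendant of the leader is then
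$$h(y)g(y)\textstyle\sum\xi-jh(y)^2q(y)+o(1).$$
The $\xi$'s of the cycle have a fixed law, independent of the past, and the linear model almost surely has no ties. The cycle is therefore faithful with conditional probability $1-o(1)$, uniformly in the past.

Let $\nu'$ be the first cycle start at which some parent has $g<3/(4K)$. Only $o(n)$ unfaithful cycles start before $\nu'\wedge n$. The squared lengths of the first $n$ cycles sum to $O(n)$, so any $o(n)$ of these cycles have total length $o(n)$.

If $\nu'<\nu$, all parents of generation $\nu'$ thus descend from a common point $o(n)$ generations earlier. By (6), they lie within $o(1)$ of $x_{\nu'}\in U$, contradicting the definition of $\nu'$. So $\nu'\ge\nu$ with probability tending to one.

The selected line passes through the initial leader of each faithful cycle completed by generation $\nu$. It therefore uses the reference slots in the first of any two consecutive such cycles. It follows that the set $J$ of generations $j<\nu$ in which it uses another slot has size $o(n)$.

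*Step 4 (comparison with the recursion):* Drive (2) by the vectors $w_j^*$. Put $b=he$, and let $\chi_j=\xi_j+\eta_j-c$ along the selected line. For $k\le\nu$, with all sums restricted to $j<k$,
$$x_k-y_k=-ac\sum[b(x_j)-b(y_j)]+a\sum[h(x_j)-h(y_j)]w_j^*+a\sum_{j\in J}h(x_j)(w_j-w_j^*)-a\sum\chi_jb(x_j).$$
The matrix of all $\lambda n$ vectors $w$ has norm $O(a^{-1/2})$. The first two terms are therefore bounded by $O(1)(a\sum|x_j-y_j|^2)^{1/2}$, and the third is $O(\sqrt{a|J|})=o(1)$.

The sum of $\xi^2+\eta^2$ over all slots is $O(n)$. By the Cauchy–Schwarz inequality and Step 3, $\sum|\chi_j|=O(n)$ and all partial sums of the $\chi_j$ are uniformly $o(n)$. Freezing $b$ on blocks of length $\lceil\delta n\rceil$ and using (6) bounds the fourth term by $O(\sqrt\delta)+o(1)/\delta$. As $\delta>0$ is arbitrary, this term is $o(1)$. Hence
$$|x_k-y_k|^2\le o(1)+O(1)\,a\sum_{j<k}|x_j-y_j|^2,$$
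and Gronwall's inequality gives $\max_{k\le\nu}|x_k-y_k|=o(1)$. Lemma 3.4 applies to $(y_k)$ with $s_j=h(y_j)$. This proves part 1 for fixed $\mu$.

*Step 5 (uniformity in μ):* Take $d=1$, $f(x)=x$, and $h=1$. Let $\mu\to\infty$, with $a$ so small for each $\mu$ that the conclusions of both Steps 2 and 4 apply. Then $x_0-x_n$ equals both $vT+o(1)$ and $c_{\mu,\lambda}T+o(1)$. Thus $c_{\mu,\lambda}\to v$.

Any sequence with $a\ln\lambda\to0$ has a subsequence on which $\mu$ is constant or tends to infinity. Step 4 covers the first case. In the second, (11) holds with $c=v$, and hence also with $c=c_{\mu,\lambda}$. □

## 4. Further Asymptotic Results

We first translate Theorem 3.1 into a statement about objective values. We then show that its population bound cannot be relaxed.

### 4.1 The Progress Law

**THEOREM 4.1:** *In either part of Theorem 3.1, let $c$ be the corresponding coefficient and put $\sigma_j=ah(x_j)$. Uniformly over all selected lines,*
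$$f(x_0)-f(x_\nu)=\sum_{j<\nu}\Big(c\,\sigma_j|f_x(x_j)|-\tfrac12\sigma_j^2\,\Delta f(x_j)\Big)+o(1).$$

**REMARK:** The function $(1+|x|^2)^{1/2}$ ranks points as the sphere model does, and it satisfies (A) for large $K$. Take $a=1/d$ and $h(x)=\Pi(\sigma^*|x|)$. In the part of $U$ where the clipping is inactive, $\ln|x|$ decreases at the asymptotic rate $(c_{\mu,\lambda}\sigma^*-\sigma^{*2}/2)/d$ per generation. This is the classical form of the progress law (Beyer, 1995), here for equal numbers of children.

**PROOF OF THEOREM 4.1:** Choose the selected line with the largest discrepancy and couple it with $Y$. By Itô's formula,
$$f(x_0)-f(Y(t))=\int_0^t\big(ch\langle f_x,e\rangle-h^2q\big)(Y(t'))\,dt'+N(t),$$
where $N$ is a martingale with quadratic variation at most $Ca$ on $[0,T]$. The integrand is bounded and Lipschitz, and $\langle f_x,e\rangle=g$ on $U$. Since $E|Y(t)-Y(t')|\le C\sqrt a$ for $|t-t'|\le a$, the integral may be replaced by its Riemann sum. Theorem 3.1 then allows us to replace $Y(aj)$ by $x_j$. □

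### 4.2 Exponentially Large Populations

**THEOREM 4.2:** *Fix $d$, $f$, and $x_0$. Assume (A), exact selection, and (P) with $h=1$. Let $y$ solve $\dot y=-ve(y)$ with $y(0)=x_0$. Suppose that $g(y(t))\ge2/K$ on $[0,T]$ and that this path is not a straight segment.*

*For every $\rho>0$ there is a $\delta>0$ with the following property. If $a\to0$ and $a\ln\mu\ge\rho$, then with probability tending to one there is a generation $k\le n$ in which every parent $x$ satisfies*
$$f(x)\le f(y(ak))-\delta.$$

**REMARK:** If $\mu\to\infty$ and $a\ln\mu\to0$, Theorem 3.1 instead places all parents within $o(1)$ of $y(ak)$. The change of behavior thus occurs at $\ln\mu\asymp1/a$. Adding coordinates on which $f$ does not depend gives the same conclusion for $a=1/d$.

**PROOF OF THEOREM 4.2:** We count descendants along a deterministic curve, a standard device for branching processes (see Berestycki, Brunet, Harris, Harris, & Roberts, 2015). Constants in this proof may depend on $d$, $f$, $y$, and $\rho$.

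*Step 1 (a cheaper curve):* We have $|\dot y|=v$ and $\ddot y\perp\dot y$, and $\ddot y$ is not identically zero. Choose a $C^1$ field $\psi\perp\dot y$ that vanishes near $0$ and $T$ and satisfies $\int_0^T\langle\ddot y,\psi\rangle>0$. For small $\alpha>0$, the field $\phi=\psi+\alpha t\dot y$ satisfies
$$\int_0^T\langle\dot y,\dot\phi\rangle=-\int_0^T\langle\ddot y,\psi\rangle+\alpha v^2T<0,\qquad\langle f_x(y),\phi\rangle\le-\frac{\alpha vt}K,\qquad|\phi|=O(t).$$
Let $\gamma=y+\varepsilon\phi$ and $I(t)=\frac12\int_0^t(|\dot\gamma|^2-v^2)$. For a sufficiently small fixed $\varepsilon>0$,
$$f(\gamma(t))\le f(y(t))\ \text{ on }[0,T],\qquad\max I<\rho/2,\qquad I(T)<0.\tag{14}$$

*Step 2 (a region of certain survival):* In one infinite tree, count the nodes whose distance from $x_0$ exceeds $Lak$, where $k\ge1$ is their generation. The law of this count does not depend on $a$. Its mean is at most $\sum_{k\ge1}m^k2^{d/2}e^{-L^2k/4}$, which is below $1/2$ for large $L$. By the law of large numbers, with probability tending to one the forest has fewer than $\mu$ such nodes. Every generation $k$ then has a parent with $f\ge f(x_0)-KLak$.

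Let $\mathcal B$ be the event that this holds and that every generation $k\le n$ also has a parent with $f>f(y(ak))-\delta$. It suffices to show $P(\mathcal B)\to0$. Choose $V$ with $v(V-1)/K>KL+2K+1$. For a small $\delta$, set
$$\Gamma(t)=\gamma\big(t+(V-1)\min(t,\delta)\big),\qquad0\le t\le T-(V-1)\delta.$$
The value $f(y(t))$ decreases at rate at least $v/K$. By (14), a point within $2\min(ak,\delta)$ of $\Gamma(ak)$ therefore satisfies
$$f<f(x_0)-KLak\quad\text{if }0<ak\le\delta,\qquad f<f(y(ak))-\delta\quad\text{if }ak>\delta.$$
On $\mathcal B$, any child born at such a point is better than some selected child, so it is selected too.

*Step 3 (too many survivors):* Mark all roots. During the first $\lfloor\delta/a\rfloor$ generations, mark a child of a marked node if its $z$ is within distance one of the corresponding increment of $\Gamma/a$. The mean number of marked children is bounded below independently of $a$ and $\delta$.

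Afterwards, proceed in blocks of $\ell$ generations. Let $p$ be the increment of $\Gamma/a$ over a block. Mark a descendant of a marked node at the end of the block if its steps in the block satisfy
$$\Big|\sum z-p\Big|\le1,\qquad\sum|z|\le\ell^2.$$
For $\ell>2T/\delta$ and small $a$, all marked nodes and their ancestors lie in the region of Step 2.

Since $|p|=O(\ell)$, the first requirement has probability at least $\exp(-|p|^2/(2\ell)-O(\ln\ell))$. Given the first, the second holds with probability at least $1/2$ for large $\ell$, because the conditional mean of $\sum|z|$ is $O(\ell)$. Moreover, $|p|^2/\ell\le a^{-1}\int|\dot\Gamma|^2$ over the block, and $\ln m=v^2/2$. The expected number of marked nodes at a stage ending at time $t=ak$ is therefore at least
$$\mu\exp\Big(-\frac{I(t)+O(\delta)+O(\ell^{-1}\ln\ell)}a\Big).$$
Fix $\delta$ small and then $\ell$ large. By (14), for small $a$ this number exceeds $e^{\rho/(4a)}$ at every stage and exceeds $2\mu$ at the last one.

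Given $N$ marked nodes, the next count is a sum of $N$ independent bounded variables whose common mean is bounded below. By Chebyshev's inequality, it is less than $1-a^2$ times its conditional mean with probability $O(a^{-4}/N)$. Induction over the at most $n$ stages shows that the last count exceeds $\mu$ with probability tending to one. On $\mathcal B$, all these nodes would be parents of one generation, which is impossible. □

## 5. Algorithms with Self-Adapted Step Size

In this section, $U$ and $h$ are those defined under (S). On $U$, the mutation strength
$$ah(x)=\sqrt{2\ln(\lambda/\mu)}\ \frac{|f_x(x)|}{\Delta f(x)}\tag{15}$$
maximizes the progress $v\sigma|f_x|-\sigma^2\Delta f/2$. Define the *normalized progress* of a selected line by
$$\Phi=\sum_{j<\nu}\frac{\Delta f(x_j)}{|f_x(x_j)|^2}\,\big(f(x_j)-f(x_{j+1})\big).$$
On the sphere model, this is the discrete counterpart of $d\ln(|x_0|/|x_\nu|)$.

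**THEOREM 5.1:** *Assume (A) and approximate selection.*

1. *Let the factors $s\in S$ be chosen by any rule that uses earlier generations and arbitrary knowledge of $f$. As $a\ln\lambda\to0$, with probability tending to one all selected lines satisfy $\Phi\le\nu\ln(\lambda/\mu)+o(n)$.*
2. *Under (S),*
$$\lim_{\tau\to0}\ \limsup_{\mu\to\infty,\ a\ln\mu\to0}\operatorname{Err}(v)=0.$$
*In the same iterated limit, and uniformly over selected lines,*
$$\frac1n\big(\Phi-\nu\ln(\lambda/\mu)\big)\to0,\qquad\frac1n\sum_{j<\nu}\Big(\frac{s_j^2}{h(x_j)^2}-1\Big)\to0\qquad\text{in probability}.$$

**REMARK:** Rule (S) has no access to derivatives. Nevertheless, it attains the bound of part 1 and produces the diffusion that belongs to (15). The last assertion concerns a time average. We do not claim that each individual factor is close to $h(x_j)$.

**PROOF OF THEOREM 5.1:** For part 1, give the factor $1$ to all nodes that the algorithm does not generate. The proof of Lemma 3.2 still applies, because each $z_j$ is standard normal given the past and $s_j$. Identity (12) holds for every $s$ with the present $h$, and $\kappa=a\Delta f/g^2$ on $U$. Hence
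$$\Phi=\sum_{j<\nu}\kappa(x_j)G_j=\Lambda_\nu+\sum_{j<\nu}\kappa(x_j)r_j=\Lambda_\nu+o(n),\tag{16}$$
and (7) proves part 1.

For part 2, we first show that for each $\varepsilon$, property (F$_\varepsilon$) holds for all sufficiently small $\tau$. Take $\ell=\lceil\tau^{-3/2}\rceil$, and consider an individual at $x$ with factor $s$. If $s<h(x)$, descend repeatedly to the child with the largest $\zeta$ until the factor reaches or passes $h(x)$. If $s>h(x)$, use the smallest $\zeta$. The maximum of $m\ge2$ standard normals has positive mean, so this takes $O(1/\tau)=o(\ell)$ generations.

From the node reached, follow the branch down to total depth $\ell$ that has the largest sum of $\xi$'s. The $\xi$'s and $\zeta$'s are independent, so the $\zeta$'s on this second part remain independent standard normals. Clipping does not increase the oscillation of a walk. Thus $\ln s_j$ stays within $O(\tau\sqrt\ell)=o(1)$ of $\ln h(x)$ on the second part, and this bound also covers the initial overshoot.

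Along the entire branch, $\sum\xi_j=\ell(v+o(1))$. Also $\sum\xi_j^2=O(\ell)$, by the union bound used in Lemma 3.2. The Cauchy–Schwarz inequality now gives
$$\sum_{j<\ell}\big(s_jg(x)\xi_j-s_j^2q(x)\big)=\ell\,(R(x)+o(1))\qquad(\tau\to0),$$
uniformly in the data. For fixed $\tau$ and $a\to0$, the true total gain differs from the left side by $o(1)$. This proves (F$_\varepsilon$).

Suppose that part 2 fails. Then there are $\tau_i\to0$ such that, for each $i$, one of its assertions fails by a fixed amount for data with arbitrarily small $1/\mu+a\ln\mu$. Choose $\varepsilon_i\to0$ so that (F$_{\varepsilon_i}$) holds at $\tau_i$. By Step 1 of the proof of Theorem 3.1, we can choose the $i$th data so that $1/\mu+a\ln\mu\le1/i$ and (13) holds for $\varepsilon_i$ with probability at least $1-1/i$.

Step 2 of that proof does not depend on $\tau$, so it yields (11) along this sequence. Lemma 3.4, together with (11), (13), and (16), then gives all three assertions. This is a contradiction. □

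## 6. Concluding Remarks

On smooth functions and away from critical points, the ancestral lines of the $(\mu,\lambda)$ strategy with small mutations follow a one-point stochastic approximation scheme for all subexponential population sizes. Within that range, a large population removes the effect of evaluation errors of order $a$ and makes slow self-adaptation locally optimal. At exponential size, it can overtake steepest descent.

Several questions remain open. Our theorems concern $O(1/a)$ generations and give no rates of convergence. Theorem 5.1 sends $\tau$ to zero last, so it does not cover the customary choice $\tau\propto d^{-1/2}$. Random choice of parents would require a different version of Lemma 3.3, because the leader could then be childless. Recombination destroys the tree structure and calls for other methods.

## Appendix: Passage to Continuous Time

**PROOF OF LEMMA 3.4:** Put $t_k=a\sum_{j<k}s_j^2$, so that $t_n\le K^2T$. By adding independent Brownian bridges, construct Brownian motions $W_j$ on $[0,1]$ with $W_j(1)=w_j^*$. Concatenate the pieces
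$$\sqrt a\,s_jW_j\big((t-t_j)/(as_j^2)\big),\qquad t_j\le t\le t_{j+1},$$
and continue independently after $t_n$. Given the past, each piece is a Brownian motion run for a known time. The resulting process $\tilde W$ is therefore a standard Brownian motion, and $\sqrt a\,\tilde W(t_k)=a\sum_{j<k}s_jw_j^*$.

Let $X$ solve
$$X(t)=x_0-\int_0^t\beta(X(t'))\,dt'+\sqrt a\,\tilde W(t).$$
Since $\beta$ is bounded and $ad\le K$, we have $E|X(t)-X(t')|^4=O(|t-t'|^2)$ on $[0,K^2T]$, uniformly in $d$. Kolmogorov's chaining argument gives a modulus of continuity in probability that is also uniform in $d$. Hence $X(t_k)$ satisfies the first relation in (11). As $\beta$ is Lipschitz, the discrete Gronwall inequality gives
$$\max_{k\le\nu}|x_k-X(t_k)|=o(1).$$

Define $A(t)=\int_0^th(X(t'))^{-2}dt'$ and $Y=X\circ A^{-1}$. By the time change formula, $Y$ has drift $-h^2\beta=-che$ and diffusion coefficient $\sqrt a\,h$. Thus it solves (3). The second relation in (11) yields $A(t_k)=ak+o(1)$ uniformly in $k\le\nu$. Since $A^{-1}$ is $K^2$-Lipschitz, $A^{-1}(ak)=t_k+o(1)$. The modulus of continuity of $X$ now gives $Y(ak)=X(t_k)+o(1)=x_k+o(1)$, uniformly in $k\le\nu$. □
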